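# Depth Collapse in Penalized Stochastic Neural Networks via Eve's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The post-StoNet method fits a penalized stochastic neural network (StoNet) with one hidden layer to the features of a pre-trained model. We ask what a deeper StoNet would do with its additional layers. We answer this for ReLU StoNets of any fixed depth and unrestricted width, with Gaussian inputs, fixed hidden noise and a vanishing penalty. Under the ridge penalty, every near-minimizer is asymptotically shallow: all hidden layers but the last become linear amplifiers, even when the regression function is itself a deep network. We determine the weights of these layers up to isometries. They are successive square roots of a weighted gradient outer product of the regression function. Under the Lasso penalty, the first layer also becomes linear. It converges to a solution of an explicit design problem and selects exactly the relevant variables, with no irrepresentability or identifiability condition. The proofs apply Eve's law layer by layer and measure the information lost by an inactive neuron.

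## 1 Introduction

A StoNet is a feedforward network with Gaussian noise added to every hidden pre-activation (Liang, Sun and Liang, 2022). Sun and Liang (2025) use it for uncertainty quantification. They fit a penalized StoNet to the last hidden layer of a pre-trained deep neural network (DNN), and propagate variances through the fit by Eve's law, the law of total variance. Their theory allows any depth, but their post-processing experiments use one hidden layer. Would a deeper StoNet use its additional layers?

The existing theory lets the noise vanish, so that the StoNet behaves like a DNN. With a penalty present, however, even a small noise matters. A ReLU network can suppress its noise by scaling up its weights, and the penalty charges for doing so. The noise of each layer is divided by the gain accumulated up to that layer, so early gain is the most valuable. An inactive neuron wastes its gain. This suggests that a penalized StoNet should amplify first and postpone every nonlinear operation.

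We prove that it does. With $h$ hidden layers and a ridge penalty $\lambda\to0$, the first $h-1$ layers of every near-minimizer become linear, and their weights satisfy

$$W_{l+1}^TW_{l+1}\approx (W_lW_l^T)^{1/2},\qquad l\le h-2 .$$

The first layer is determined by the gradient of the regression function. For the Lasso we determine the first layer and obtain consistent variable selection. The main difficulty is one of scale. The layers contribute to the objective at different powers of $\lambda$, so to see layer $h-1$ we must control the first layer far beyond its leading order.

**Related Works.**

• *Noise as regularization.* Small noise acts as a gradient penalty (Bishop, 1995; Camuto et al., 2020; Orvieto et al., 2023). Shi, Pan and Dokmanić (2024) give a phenomenological model of how noise redistributes work among layers. The value of early gain is classical for linear amplifier cascades (Friis, 1944). Here linearity is a conclusion, and the network is optimized globally.

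• *Neural feature ansatz.* Radhakrishnan et al. (2024) proposed that $W_l^TW_l$ is proportional to a power, typically $1/2$, of the average gradient outer product. Tansley, Massart and Cartis (2025) proved a version for deep linear networks and gave nonlinear counterexamples. Boix-Adsera et al. (2025) showed that the ansatz can fail at global minimizers with weight decay. Ziyin et al. (2025) derived related identities from alignment hypotheses, and Arditi et al. (2026) found square-root laws in a linear model of gradient noise. We obtain the exponent $1/2$ for nonlinear networks of any depth and a general class of targets.

• *Representation costs.* The closest work is Parkinson, Ongie and Willett (2025). They study linear layers followed by one ReLU layer, and bound the ridge cost in terms of Schatten quasi-norms of the gradient outer product. We show that hidden noise makes a fully nonlinear network choose this architecture, and we find the exact coefficients. Jacot (2023) describes a different, bottleneck, structure in noise-free networks as the depth tends to infinity.

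• *Sparse deep learning.* Feng and Simon (2017), Dinh and Ho (2020) and Li, Wang and Ding (2023) analyze sparse input layers when the truth, or its best approximation, is a network of given architecture. Our regression function is nonparametric. The penalty that emerges is a functional of its partial derivatives, in the spirit of Rosasco et al. (2013).

Section 2 describes the model. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Penalized StoNet

Fix $h\ge2$ and $\sigma>0$. The ReLU StoNet is

$$
\begin{aligned}
Y_1&=b_1+W_1X+\sigma e_1,\\
Y_l&=b_l+W_lY_{l-1}^++\sigma e_l,\qquad l=2,\dots,h,\\
Y&=F+e_{h+1},\qquad F=b_{h+1}+W_{h+1}Y_h^+ .
\end{aligned}\tag{1}
$$

The $e_l$ are independent standard Gaussian vectors, $Y$ is scalar, and $y^+$ is the coordinatewise positive part. The parameter $\theta$ comprises the weights, the biases and the widths, which are finite but otherwise unrestricted. Write $\pi(y|x,\theta)$ for the conditional density of $Y$.

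The data need not come from (1).

**Assumption 1.** (i) $X\sim N(0,\Sigma)$ in $\mathbb R^p$ with $\Sigma$ positive definite. (ii) $Y=f(X)+\varepsilon$, where $\varepsilon\sim N(0,s^2)$ is independent of $X$ and $s\le1$. (iii) $f$ is nonconstant, and $f$ and all its derivatives are bounded.

Put $g=\nabla f(X)$. Let $\mathcal S$ be the span of the range of $\nabla f$, that is, the central subspace, and let $\Pi$ be the orthogonal projection onto it.

**Assumption 2.** For every $\gamma>0$ there is $c>0$ such that, for all half-spaces $H$ and all unit vectors $a\in\mathcal S$,

$$\mathbb E[(a\cdot g)^21_{\{X\in H\}}]\ge c\,\mathbb P(X\in H)^{1+\gamma}.$$

This excludes functions that are extremely flat on a half-space, where a neuron could switch off at no cost. It holds for the DNNs usually taken as the truth in this literature.

**Lemma 1.** *Every nonconstant tanh network, of any depth and width and with a linear output, satisfies Assumption 1(iii) and Assumption 2.*

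Both assumptions are in force from now on. Let $U=F-f(X)$. Up to an additive constant, the expected negative log-likelihood is

$$R(\theta)=-\mathbb E\log \mathbb E_e\exp(\varepsilon U-U^2/2),$$

where $\mathbb E_e$ averages over the hidden noise. We study

$$\mathcal L(\theta)=R(\theta)+\lambda P(\theta),\qquad P(\theta)=\sum_{l=1}^{h+1}\|W_l\|^2\ \ \text{(ridge)}\quad\text{or}\quad \sum_{l=1}^{h+1}\|W_l\|_1\ \ \text{(Lasso)}.$$

Here $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. Biases are not penalized. This is the population version of the penalized marginal likelihood in Remark 3 of Sun and Liang (2025). We call $\theta$ a *near-minimizer* if $\mathcal L(\theta)\le\inf\mathcal L+2\lambda$.

A small variance $v$ in $F$ costs about $\kappa v^q$ in likelihood, where

$$(q,\kappa)=\begin{cases}(2,\ 1/4)&\text{if }s=1,\\ (1,\ (1-s^2)/2)&\text{if }s<1.\end{cases}$$

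The case $s=1$, in which the StoNet and the truth share their output variance, is the theoretical setting of Sun and Liang (2025).

Below, $t$ is a negative power of $\lambda$, and $t\to\infty$. We write $A\lesssim B$, or $A=\tilde O(B)$, if for every $\gamma>0$ we have $|A|\le C_\gamma t^\gamma B$ for large $t$. Constants never depend on $\theta$, and in particular not on the widths. The symbol $\dagger$ denotes the pseudo-inverse.

## 3 Depth Collapse

### 3.1 The Cost of Hidden Noise

Fix a positive semidefinite matrix $A$ that is positive definite on $\mathcal S$, and set

$$\omega=(g^TAg)^{q-1},\qquad \|Z\|_\omega^2=\mathbb E[\omega|Z|^2].$$

Thus $\omega=1$ when $q=1$. The likelihood is insensitive to rare large values of $U$, so we truncate it by $\chi(u)=\operatorname{sign}(u)(1-e^{-u^2})^{1/2}$. Let $\mathcal F_l$ be generated by $X,e_1,\dots,e_l$, and define

$$m=\mathbb E[\chi(U)|X],\qquad \delta_l=\mathbb E\Big[\frac{\partial\chi(U)}{\partial Y_l}\Big|\mathcal F_{l-1}\Big],\qquad D_l=\operatorname{diag}(1_{\{Y_{lj}>0\}}).$$

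For a standard Gaussian $e$, let

$$r(x)=\min_c\mathbb E[(e-c)^21_{\{e\le-x\}}].$$

This is the fraction of Fisher information about $x$ that is lost when $x+e$ is replaced by $(x+e)^+$. Write $\mu_l=Y_l-\sigma e_l$ and $r_{lj}=r(\mu_{lj}/\sigma)$.

**Lemma 2.** *For all large $t$ and every $\theta$:*

*(i)* $R(\theta)\ge q\kappa(\sigma^2/t)^{q-1}\|\chi(U)\|_\omega^2-(q-1)\kappa(\sigma^2/t)^q\,\mathbb E\omega^2-Ct^{-q-1}$.

*(ii)* $\|\chi(U)\|_\omega^2\ge\|m\|_\omega^2+\sigma^2\sum_{l=1}^h\mathbb E\big[\omega\sum_j\delta_{lj}^2(1+r_{lj})\big]$.

*(iii)* $\delta_l=\mathbb E[D_lW_{l+1}^T\delta_{l+1}|\mathcal F_{l-1}]$ *for $l<h$, and*

$$\big\|\mathbb E[\omega(W_1^T\delta_1-g)g^T]\big\|\le C\big(\|m\|_\omega+\|\chi(U)\|_\omega^2\big).$$

Part (ii) combines Eve's law with the Cramér–Rao inequality. Part (iii) uses the integration by parts behind the van Trees inequality (see Gill and Levit, 1995). The next lemma shows that a neuron which loses little information is almost always active.

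**Lemma 3.** *Let $y=c+\tau N+\zeta+\nu e$ with $\tau,\nu>0$. Here $N$ is a linear function of $X$ with unit variance, and $e$ is standard Gaussian and independent of $(X,\zeta)$. For every $\gamma\in(0,1)$ and every unit vector $a\in\mathcal S$,*

$$\mathbb P(y\le0)\le C_\gamma\Big(\mathbb E\Big[\omega\,(a\cdot g)^2\,r\Big(\frac{c+\tau N+\zeta}{\nu}\Big)\Big]+\frac{\mathbb E\zeta^2}{\tau^2}\Big)^{1-\gamma}.$$

*The constant does not depend on $c,\tau,\nu,N,\zeta$ or $a$.*

For upper bounds, one nonlinear layer is enough.

**Lemma 4.** *Let $\Pi'$ be an orthogonal projection whose range contains $\mathcal S$. Let $\Xi\sim N(0,\Gamma)$ be independent of the data, with $\|\Gamma\|=O(1/t)$, and let $t\le G\le t^2$. There is a one-hidden-layer StoNet with $\tilde O(G^{1/3})$ neurons, input weight vectors of length $O(G^{1/3})$ and output weights of $\ell_1$ norm $\tilde O(1)$ which, when fed $\Pi'X+\Xi$, has*

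$$R\le\kappa\,\mathbb E(g^T\Gamma g)^q+\tilde O(t^{1-q}/G).$$

In bounding $\inf\mathcal L$ from above, we may give layers $1,\dots,h-1$ the identity activation. Indeed, adding a constant $B$ to their biases and compensating in the next layer turns the ReLU into $\max(y,-B)$ without changing the penalty. As $B\to\infty$, $R$ converges by dominated convergence.

### 3.2 The Ridge Penalty

Among symmetric matrices that are positive definite on $\mathcal S$ and vanish on $\mathcal S^\perp$, let $M$ minimize the strictly convex, coercive function $\operatorname{tr}M+q^{-1}\mathbb E(g^TM^\dagger g)^q$. The first-order condition is

$$M^2=\mathbb E[\omega\,gg^T],\qquad \omega=(g^TM^\dagger g)^{q-1}.\tag{2}$$

For $q=1$ this says $M=(\mathbb E\,gg^T)^{1/2}$. Define

$$t=(q\kappa\sigma^{2q}/\lambda)^{1/(q+1)},\qquad t_l=t^{2^{1-l}},$$

so that $t_1=t$ and $t_{l+1}=\sqrt{t_l}$.

**Theorem 1.** *Under the ridge penalty, as $\lambda\to0$:*

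*(i) The optimal value satisfies*

$$\frac{\inf\mathcal L}{\lambda}=\Big(1+\frac1q\Big)\operatorname{tr}(tM)+2\sum_{l=2}^{h-1}\operatorname{tr}\big[(tM)^{2^{1-l}}\big]+t_h^{1+o(1)}.$$

*The following hold uniformly over near-minimizers.*

*(ii) There are matrices $O_0=\Pi,O_1,\dots,O_{h-1}$ with $O_l^TO_l=\Pi$ such that*

$$\big\|t_l^{-1/2}W_l-O_lM^{2^{-l}}O_{l-1}^T\big\|^2\lesssim t_h/t_l,\qquad l=1,\dots,h-1.$$

*(iii) These layers are asymptotically linear. With $W_{l,j}$ the $j$-th row of $W_l$,*

$$\frac{\sum_j|W_{l,j}|^2\,\mathbb P(Y_{lj}\le0)}{\|W_l\|^2}\lesssim t_h/t_l,\qquad l=1,\dots,h-1.$$

*(iv) The input $\mu_h=b_h+W_hY_{h-1}^+$ of the last hidden layer is asymptotically affine in $X$. That is, there is a nonconstant affine map $\mathfrak a$ with*

$$\mathbb E|\mu_h-\mathfrak a(X)|^2\lesssim t_h^{-1}\,\mathbb E|\mathfrak a(X)-\mathbb E\mathfrak a(X)|^2 .$$

All the error bounds in (ii)–(iv) tend to zero polynomially in $\lambda$. In particular, each of the first $h-1$ layers performs a *linear* sufficient dimension reduction onto $\mathcal S$.

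**Remark 1.** For $q=1$, part (ii) gives $W_1^TW_1/t\to(\mathbb E\,gg^T)^{1/2}$. This is the neural feature ansatz with exponent $1/2$, stated in terms of the regression function. The same exponent governs the later layers. To first order, the input of layer $l$ is a multiple of $O_{l-1}M^{1-2^{1-l}}X$ plus a constant. In these coordinates the gradient outer product of $f$ is proportional to $O_{l-1}M^{2^{2-l}}O_{l-1}^T$, whose square root approximates $W_l^TW_l/t_l$. For $q=2$ the outer product is weighted by $\omega$.

**Remark 2.** Without hidden noise, rescaling adjacent layers leaves the network function unchanged, so all layers of a ridge minimizer have the same norm. By Theorem 1 this fails for every $\sigma>0$ once $\lambda$ is small. A penalized StoNet and a penalized DNN can therefore select very different weights.

**Remark 3.** The likelihood enters the proof only through Lemma 2(i) and Lemma 4. Both hold for the loss $R=\mathbb EU^2/2$ with $q=1$ and $\kappa=1/2$. Hence Theorem 1 also describes least-squares training with noise injection and weight decay.

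### 3.3 The Lasso Penalty

For a matrix $V$ with $p$ columns and countably many rows, define

$$\Lambda(V)=\|V\|_1+\mathbb E\,Q_V(g)^q,\qquad Q_V(g)=\min\{|\alpha|^2:V^T\alpha=g\},$$

with $\min\emptyset=\infty$. Finite matrices are padded with zero rows. In this subsection $t=(\kappa\sigma^{2q}/\lambda)^{2/(2q+1)}$.

**Theorem 2.** *Under the Lasso penalty, as $\lambda\to0$:*

*(i) $\Lambda$ attains its minimum, and $\inf\mathcal L=\lambda\sqrt t\,(\min\Lambda+o(1))$.*

*The following hold along every sequence of near-minimizers.*

*(ii) Order the first-layer neurons by decreasing $\ell_1$ norm. Every subsequence has a further subsequence along which $t^{-1/2}W_1$ converges in $\|\cdot\|_1$ to a minimizer of $\Lambda$. Moreover, $\|W_l\|_1=o(\sqrt t)$ for $l\ge2$.*

*(iii) The $\ell_1$ norm of the $i$-th column of $t^{-1/2}W_1$ tends to zero if $\partial_if\equiv0$, and stays bounded away from zero otherwise.*

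*(iv) The first layer is asymptotically linear:* $\sum_j\|W_{1,j}\|_1\mathbb P(Y_{1j}\le0)=o(\|W_1\|_1)$.

Thus, to leading order, the Lasso on a StoNet is the function-space penalty $\min\Lambda$. It depends on $f$ only through the law of $\nabla f(X)$, and it is the same for every depth $h\ge2$. Part (iii) places no restriction on the correlations between relevant and irrelevant variables.

### 3.4 Finite Samples

**Corollary 1.** *Let $\lambda=\lambda_n\to0$ with $\lambda^{h+2}n^{1/(p+5)}\to\infty$. Given $n$ independent observations, let $\hat\theta_n$ minimize*

$$-\frac1n\sum_{i=1}^n\log\pi(Y^{(i)}|X^{(i)},\theta)+\lambda P(\theta)$$

*to within $\lambda$, for either penalty. Then $\hat\theta_n$ is a near-minimizer with probability tending to one, so Theorem 1 or Theorem 2 applies to it. Under the Lasso, for every sufficiently small fixed $c>0$, thresholding the column norms of $\hat W_1$ at $c\sqrt t$ selects the relevant variables with probability tending to one.*

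The condition on $\lambda_n$ is crude, and we have not tried to optimize it.

## 4 An Illustrative Example

Sun and Liang (2025) simulate from

$$f(x)=\tanh\big(2\tanh(2x_1-x_2)\big)+2\tanh\big(2\tanh(x_3-2x_4)-\tanh(2x_5)\big),$$

with 20 correlated Gaussian covariates and $s=1$. By Lemma 1 our results apply, and $\mathcal S$ has dimension three.

Fit a ridge-penalized StoNet with three hidden layers. Then $\|W_1\|^2\asymp\lambda^{-1/3}$ and $\|W_2\|^2\asymp\lambda^{-1/6}$, and both layers become linear maps of rank three. The truth has two nonlinear layers and the fitted network has room for them, yet it uses only one. Under the Lasso, exactly the first five columns of $t^{-1/2}W_1$ survive.

The Lasso problem can be solved in closed form for a single-index model $f(x)=f_0(v\cdot x)$. Put $K=\mathbb E f_0'(v\cdot X)^{2q}$. If $\alpha$ is the shortest solution of $V^T\alpha=v$, then

$$\Lambda(V)=\|V\|_1+K|\alpha|^{2q},\qquad \|v\|_1\le\|\alpha\|_\infty\|V\|_1\le|\alpha|\,\|V\|_1 .$$

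Equality throughout requires $V$ to have a single nonzero row. Hence, however wide the first layer is, one neuron survives in the limit. Its weight vector is

$$\pm\sqrt t\,\big(2qK/\|v\|_1\big)^{1/(2q+1)}\,v\;+o(\sqrt t).$$

## 5 Conclusion

At a fixed noise level and with a small ridge penalty, a deep ReLU StoNet consists of linear amplifiers followed by one nonlinear layer. Its additional layers lower the objective by suppressing noise. In this regime, a post-StoNet with one hidden layer already has as many nonlinear layers as a deeper one would use.

The results concern global near-minimizers, not the output of a particular algorithm. They use the ReLU activation, unpenalized biases and $s\le1$. For the Lasso we have determined only the first layer. Its later layers, and the sharp range of $\lambda_n$ in Corollary 1, remain open.

## Appendix A. Theoretical Proofs

### A.1 Proof of Lemma 1

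The function and its derivatives are clearly bounded. A linear change of variables preserves the class of networks, so we may take $\Sigma=I$.

Let $v_j$ be the nonzero rows of the first weight matrix, and let $n$ be a unit vector with all $v_j\cdot n\ne0$. Then $f$ is a function of the variables $\exp(-2\operatorname{sign}(v_j\cdot n)\,v_j\cdot x)$ that is analytic at the origin. On the unit ball $B_\tau$ centred at $\tau n$, for large $\tau$, it follows that

$$f(x)=\sum_\mu c_\mu e^{-\mu\cdot x},$$

with distinct vectors $\mu$. For each $K$, only finitely many $\mu$ satisfy $\mu\cdot n\le K$, and the others contribute $O(e^{-K\tau})$ to $f$ and $\nabla f$.

By analyticity, the $\mu$ with $c_\mu\neq0$ span $\mathcal S$. Choose $K$ so that those with $\mu\cdot n\le K$ already do. The finitely many exponentials with $\mu\cdot n\le K+1$ are linearly independent on the unit ball. Hence, uniformly over unit $a\in\mathcal S$ and large $\tau$,

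$$\|a\cdot\nabla f\|_{L^2(B_\tau)}\ge ce^{-K\tau}-Ce^{-(K+1)\tau}\ge c'e^{-K\tau}.$$

Fix $\gamma\in(0,1)$ and a finite set of such directions $n$ that is $\gamma$-dense in the sphere. Let $H=\{x:n_0\cdot x\ge d\}$ with $|n_0|=1$ and $d$ large. Then $H$ contains one of these balls, with $\tau=(d+1)/(1-\gamma)$. Since $\mathbb P(X\in H)\le e^{-d^2/2}$,

$$\mathbb E[(a\cdot g)^21_{\{X\in H\}}]\ge ce^{-(\tau+1)^2/2-2K\tau}\ge c\,\mathbb P(X\in H)^{(1-\gamma)^{-3}}.$$

Half-spaces with smaller $d$ contain a half-space with a fixed large $d$, so for them the left side is bounded below by a positive constant. As $\gamma$ is arbitrary, Assumption 2 follows. ∎

### A.2 Proof of Lemma 2

(i) Condition on $X$, and let $R(X)$ be the conditional version of $R$. For $k\in[0,1]$, concavity gives

$$-\log\mathbb E_e e^{-kU^2}\ge\mathbb E_e(1-e^{-kU^2})\ge k\,\mathbb E_e\chi(U)^2.\tag{3}$$

If $s<1$, Jensen's inequality in $\varepsilon$ gives $R(X)\ge-\log\mathbb E_ee^{-\kappa U^2}$, and (3) finishes the proof.

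If $s=1$, insert a factor $e^{-y\varepsilon^2/2}$, with $y\ge0$, before applying Jensen's inequality. This gives

$$R(X)\ge-\frac y2-\log\mathbb E_e\mathbb E_\varepsilon e^{\varepsilon U-U^2/2-y\varepsilon^2/2}=\frac{\log(1+y)-y}{2}-\log\mathbb E_e\exp\Big(-\frac{yU^2}{2(1+y)}\Big).$$

Choose $y$ with $y/(1+y)=\sigma^2\omega/t$, which is possible for large $t$ because $\omega$ is bounded. The first term is at least $-y^2/4=-\sigma^4\omega^2/(4t^2)+O(t^{-3})$. Apply (3) to the second and average over $X$.

(ii) Let $H_l=\mathbb E[\chi(U)|\mathcal F_l]$, which is a function of $(X,Y_l^+)$. By Eve's law,

$$\mathbb E[\chi(U)^2|X]=m^2+\sum_{l=1}^h\mathbb E[\operatorname{Var}(H_l|\mathcal F_{l-1})|X].$$

Condition on $\mathcal F_{l-1}$. The variables $\bar e_j=\mathbb E[e_{lj}|\mathcal F_{l-1},Y_l^+]$ are independent and centred, with variances $1-r_{lj}$. Gaussian integration by parts gives

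$$\mathbb E[H_l\bar e_j|\mathcal F_{l-1}]=\mathbb E[\chi(U)e_{lj}|\mathcal F_{l-1}]=\sigma\delta_{lj}.$$

By Bessel's inequality,

$$\operatorname{Var}(H_l|\mathcal F_{l-1})\ge\sigma^2\sum_j\frac{\delta_{lj}^2}{1-r_{lj}}\ge\sigma^2\sum_j\delta_{lj}^2(1+r_{lj}).$$

Multiply by $\omega$ and take expectations.

(iii) Almost surely no pre-activation is zero, so the recursion follows from the chain rule and the tower property. Differentiating $m$ gives

$$W_1^T\delta_1-g=\nabla m+\mathbb E[\chi'(U)-1|X]\,g .$$

The function $\chi$ is smooth and odd, has a bounded derivative, and has $\chi'(0)=1$. Hence $|\chi'-1|\le C\chi^2$, and the second term contributes at most $C\|\chi(U)\|_\omega^2$. For the first term, note that $\omega+|\nabla\omega|\le C\sqrt\omega$. Integration by parts in $X$ gives

$$\big|\mathbb E[\omega g_i\partial_jm]\big|=\big|\mathbb E\big[m\,\{\omega g_i(\Sigma^{-1}X)_j-\partial_j(\omega g_i)\}\big]\big|\le C\|m\|_\omega .\qquad∎$$

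### A.3 Proof of Lemma 3

Let $\Phi$ be the standard Gaussian distribution function. Restrict the expectation defining $r(x)$ to the interval $[-x^+-1,-x^+]$. This gives

$$r(x)\ge\tfrac1{12}\Phi'(x^++1)\ge c_\gamma\Phi(-x)^{1+\gamma}.$$

Next, $\omega\ge c(a\cdot g)^{2q-2}$. By the Cauchy–Schwarz inequality, Assumption 2 therefore remains true with $\omega(a\cdot g)^2$ in place of $(a\cdot g)^2$. If $k$ is a monotone function with values in $[0,1]$, the superlevel sets of $k(N)$ are half-spaces or trivial. Integrating over the levels and using Jensen's inequality,

$$\mathbb E[\omega(a\cdot g)^2k(N)]\ge c_\gamma(\mathbb Ek(N))^{1+\gamma}.\tag{4}$$

Put $\psi(x)=\Phi(-(c+\tau x)/\nu)$, which is decreasing. Let $B$ be the quantity in parentheses in the lemma. On $\{|\zeta|\le\tau\}$, the factor $r(\cdot)$ is at least $c_\gamma\psi(N+1)^{1+\gamma}$. The complementary event has probability at most $\mathbb E\zeta^2/\tau^2$, and $\omega(a\cdot g)^2$ is bounded. So (4) and Jensen's inequality give

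$$B\ge c_\gamma\,\mathbb E[\omega(a\cdot g)^2\psi(N+1)^{1+\gamma}]\ge c_\gamma(\mathbb E\psi(N+1))^{(1+\gamma)^2}.$$

By Hölder's inequality,

$$\mathbb E\psi(N-1)=\mathbb E[\psi(N+1)e^{-2N-2}]\le C_\gamma(\mathbb E\psi(N+1))^{1/(1+\gamma)}.$$

Finally,

$$\mathbb P(y\le0)=\mathbb E\psi(N+\zeta/\tau)\le\mathbb E\psi(N-1)+\mathbb E\zeta^2/\tau^2\le C_\gamma B^{(1+\gamma)^{-3}}+B.$$

The lemma is trivial when $B\ge1$, and $\gamma$ is arbitrary, so this proves it. ∎

### A.4 Proof of Lemma 4

Both $f$ and $\nabla f$ are unchanged when their argument is projected by $\Pi'$. We therefore condition on $x=\Pi'X$. Put $L=\log t$, and call a quantity *negligible* if it is $O(t^{-K})$ for every $K$.

*Step 1: a trigonometric approximation.* Multiply $f$ by a smooth cutoff at scale $L$ that equals one on $|x|\le L$ and vanishes for $|x|\ge3L$. Expand the product in a Fourier series on $[-\pi L,\pi L]^p$. Its derivatives are bounded uniformly in $L$, so the coefficient at $\xi\in\mathbb Z^p/L$ is $O((1+|\xi|)^{-K})$ for every $K$. Truncation gives

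$$f_1(x)=\sum_\xi c_\xi\cos(\xi\cdot x+\varphi_\xi),\qquad |f_1-f|+|\nabla f_1-\nabla f|\le t^{-2}\ \text{ on }|x|\le L.$$

The number of terms, the frequencies and the coefficients are all $\tilde O(1)$. Let $f_2$ be the same sum with coefficients $c_\xi e^{\xi^T\Gamma\xi/2}$. Then $\mathbb Ef_2(x+\Xi)=f_1(x)$.

*Step 2: the neurons.* Let $\Delta=1/\lceil G^{1/3}\rceil$ and $\nu=\Delta L$. For a unit vector $n$, a neuron with input weights $(\sigma/\nu)n$, a suitable bias and output weight $c\nu/\sigma$ contributes $c(n\cdot x-\tau+\nu e)^+$ to $F$. As a function of $v=n\cdot x$, its mean has second derivative $c\,\phi_\nu(v-\tau)$, where $\phi_\nu$ is the $N(0,\nu^2)$ density.

To represent $\cos(kv+\varphi)$ with $k=\tilde O(1)$, place one neuron at each $\tau\in\Delta\mathbb Z\cap[-3L,3L]$, with

$$c=-\Delta k^2e^{k^2\nu^2/2}\cos(k\tau+\varphi).$$

By Poisson summation,

$$\sum_{\tau\in\Delta\mathbb Z}\Delta\cos(k\tau+\varphi)\phi_\nu(v-\tau)=e^{-k^2\nu^2/2}\cos(kv+\varphi)+O(e^{-L^2}).$$

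For $|v|\le2L$ the terms with $|\tau|>3L$ are negligible. So on this interval the total mean equals $\cos(kv+\varphi)$ plus an affine function of slope $\tilde O(1)$, up to a negligible error. We cancel the affine function using the output bias and $1/\Delta$ further neurons at $\tau=-3L$, which share the slope equally.

Do this for every term of $f_2$. The result has $\tilde O(1/\Delta)$ neurons with $|c|\lesssim\Delta$, so it obeys the stated size bounds. Its mean is $\tilde O(1)$-Lipschitz, and agrees with $f_2$ on $|x|\le2L$ up to a negligible error. Its variance at any input is at most $\nu^2\sum c^2\lesssim\Delta^3\le1/G$.

*Step 3: moments.* Let $|x|\le L$ and feed the network $x+\Xi$. The event $|\Xi|>L$ has negligible probability. Write $m_k=\mathbb EU^k$. Then $|m_1|=O(t^{-2})$.

The vector $\nabla f_2(x+\Xi)$ has mean $\nabla f_1(x)$ and covariance $\tilde O(1/t)$. Eve's law and the Gaussian Poincaré inequality therefore give

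$$m_2\le\mathbb E[\nabla f_2(x+\Xi)^T\Gamma\,\nabla f_2(x+\Xi)]+\tilde O(1/G)\le g^T\Gamma g+\tilde O(1/G).\tag{5}$$

Moreover, $U$ is an $\tilde O(t^{-1/2})$-Lipschitz function of standard Gaussian variables. It is thus sub-Gaussian at a scale $\epsilon$ with $t^{-1/2}\le\epsilon\lesssim t^{-1/2}$. In particular $m_1=O(\epsilon^3)$.

*Step 4: the likelihood.* Let $\ell(y)=\mathbb E\exp(yU-U^2/2)-1$. Taylor's formula in $U$ gives

$$\ell(y)=m_1y+\tfrac12m_2(y^2-1)+\ell_3(y),\qquad|\ell_3(y)|\le C\epsilon^3e^{y^2/40}.$$

Jensen's inequality gives $1+\ell(y)\ge e^{-|y|-1}$. Hence

$$-\log(1+\ell)\le-\ell+\ell^2/2+C|\ell|^3e^{3|y|}.$$

Now set $y=\varepsilon$ and take expectations. If $s<1$, then $-\mathbb E\ell(\varepsilon)=1-\mathbb Ee^{-\kappa U^2}\le\kappa m_2$, and the other terms are $O(\epsilon^4)$. If $s=1$, then $\mathbb E\ell(\varepsilon)=0$. The three terms of $\ell$ are orthogonal, being parts of its Hermite expansion, so $\mathbb E\ell(\varepsilon)^2/2=m_2^2/4+O(\epsilon^6)$. The cubic term is also $O(\epsilon^6)$.

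In both cases the conditional risk is at most $\kappa m_2^q+\tilde O(t^{-q-1})$. By (5) and $G\le t^2$, this is at most $\kappa(g^T\Gamma g)^q+\tilde O(t^{1-q}/G)$.

For $|x|>L$, Jensen's inequality bounds the conditional risk by $\mathbb EU^2/2\lesssim1+|x|^2$. This contributes a negligible amount. ∎

### A.5 Proof of Theorem 1

Take $\omega$ as in (2), and put

$$S_l=M^{2^{1-l}},\qquad T_l=S_2\cdots S_{l+1}=M^{1-2^{-l}},\qquad G_l=t_1\cdots t_l=t^2/t_l,\qquad u=M^\dagger g .$$

By (2), $\mathbb E[\omega uu^T]=\Pi$ and $\mathbb E(g^TM^\dagger g)^q=\operatorname{tr}M$.

*Step 1: the upper bound.* Use identity activations and $W_l=\sqrt{t_l}\,S_{l+1}$ for $l<h$. These layers have penalty $\sum_{l<h}t_l\operatorname{tr}S_l$, and

$$G_{h-1}^{-1/2}T_{h-1}^\dagger Y_{h-1}=\Pi X+\Xi,\qquad\Gamma=\sigma^2\sum_{l<h}G_l^{-1}(T_l^\dagger)^2.$$

Feed this vector to the layer of Lemma 4, with $G=G_h$. Then $\|W_h\|^2\lesssim G_h/G_{h-1}=t_h$ and $\|W_{h+1}\|^2\lesssim1$.

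We have $g^T\Gamma g=(\sigma^2/t)(g^TM^\dagger g+v)$, where $v=\sum_{2\le l<h}(t/G_l)|T_l^\dagger g|^2=O(t^{-1/2})$. Hence

$$\frac R\lambda\le\frac tq\operatorname{tr}M+t\,\mathbb E[\omega v]+\tilde O(t_h)=\frac tq\operatorname{tr}M+\sum_{l=2}^{h-1}t_l\operatorname{tr}S_l+\tilde O(t_h).$$

Adding the penalty gives the upper bound in (i).

*Step 2: the basic inequality.* Let $\theta$ be a near-minimizer, and rescale:

$$V_l=W_l/\sqrt{t_l},\qquad\eta_l=\sqrt{G_l}\,\delta_l,\qquad\alpha_l=\mathbb E\Big[\omega\sum_j\eta_{lj}^2r_{lj}\Big],\qquad K_l=\mathbb E[\omega\eta_lu^T].$$

Put $Z_0=1+t^2\|m\|_\omega^2/\sigma^2$. If $q=2$, then $\mathbb E\omega^2=\operatorname{tr}M$. So Lemma 2(i)–(ii) and Step 1 give

$$
\begin{aligned}
Z_0+\sum_{l=1}^ht_l\big(\|\eta_l\|_\omega^2+\|V_l\|^2+\alpha_l\big)&\le\frac{\mathcal L(\theta)}\lambda+\Big(1-\frac1q\Big)t\operatorname{tr}M+C\\
&\le2\sum_{l<h}t_l\operatorname{tr}S_l+\tilde O(t_h).
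\end{aligned}\tag{6}
$$

Lemma 2(i) and Step 1 also give $\|\chi(U)\|_\omega^2=O(1/t)$.

Suppose $O_{l-1}$ has been chosen, with $O_{l-1}^TO_{l-1}=\Pi$. Define

$$
\begin{aligned}
\mathcal E_l&=O_{l-1}^TV_l^TK_l-S_l,\\
z_l&=\|\eta_l-V_lO_{l-1}u\|_\omega^2+\|V_l(I-O_{l-1}O_{l-1}^T)\|^2+\alpha_l .
\end{aligned}
$$

We complete the square, as in the usual variational formula for the nuclear norm. Since $\mathbb E[\omega uu^T]=\Pi$,

$$\|\eta_l\|_\omega^2+\|V_l\|^2+\alpha_l=2\operatorname{tr}S_l+2\operatorname{tr}\mathcal E_l+z_l.\tag{7}$$

Let

$$Z_l=Z_0+\sum_{i\le l}t_iz_i,\qquad\rho_l=Z_l/t_l,$$

with $t_0=t^2$. Both sequences increase with $l$, and $\rho_l\ge1/t$ for $l\ge1$.

The induction below shows that the error $\mathcal E_l$ costs only about $\sqrt{Z_{l-1}}$ in (6). This is absorbed by the slack $Z_{l-1}$ of the earlier layers.

*Step 3: the induction.* We prove, for $l=1,\dots,h$, that

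$$\|V_l\|+\|\eta_l\|_\omega\lesssim1,\qquad\|\mathcal E_l\|^2\lesssim\rho_{l-1}.\tag{8}$$

Let $J_l=V_lD_{l-1}V_{l-1}\cdots D_1V_1$, and let $o_{lj}\in\mathcal S$ be the $j$-th row of $O_l$. Along the way we construct $O_l$ for $l<h$ and prove

$$\|V_l-O_lS_{l+1}O_{l-1}^T\|^2+\beta_l+\mathbb E\|D_lJ_l-O_lT_l\|^2\lesssim\rho_l,\tag{9}$$

where

$$\beta_l=\mathbb E\|(I-D_l)O_l\|^2=\sum_j|o_{lj}|^2\,\mathbb P(Y_{lj}\le0).$$

For $l=1$, the first bound in (8) follows from (6). For the second, $\mathcal E_1=\Pi\,\mathbb E[\omega(W_1^T\delta_1-g)g^T]M^\dagger$. Lemma 2(iii) gives $\|\mathcal E_1\|\le C(\|m\|_\omega+1/t)\le C\sqrt{\rho_0}$.

Now let $l<h$. Assume (8) up to $l$ and (9) up to $l-1$.

(a) *The slack is small.* For $i\le l$, we have $t_i^2=t_{i-1}$, so (8) gives $t_i\|\mathcal E_i\|\lesssim\sqrt{Z_{i-1}}$. Substitute (7) into (6) for $i\le l$, and drop the nonnegative terms beyond $l+1$:

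$$Z_l+t_{l+1}\big(\|\eta_{l+1}\|_\omega^2+\|V_{l+1}\|^2\big)\lesssim t_{l+1}+\sqrt{Z_l}.$$

Therefore $Z_l\lesssim t_{l+1}$, and the first bound in (8) holds at $l+1$. In particular $\rho_l\lesssim1/t_{l+1}$, which tends to zero.

(b) *The weights.* Let $B=V_lO_{l-1}$. Bessel's inequality gives

$$\|K_l-B\|=\|\mathbb E[\omega(\eta_l-Bu)u^T]\|\le\sqrt{z_l}\le\sqrt{\rho_l}.$$

Since $B^TK_l=S_l+\mathcal E_l$, it follows that $\|B^TB-S_l\|\lesssim\sqrt{\rho_l}$. Thus $B^TB$ is positive definite on $\mathcal S$ for large $t$, and it vanishes on $\mathcal S^\perp$.

Define $O_l$ by the polar decomposition $B=O_l(B^TB)^{1/2}$. The matrix square root on $\mathcal S$ is Lipschitz near $S_l$, and $S_l^{1/2}=S_{l+1}$. Hence $\|B-O_lS_{l+1}\|\lesssim\sqrt{\rho_l}$. By the definition of $z_l$,

$$\|V_l-O_lS_{l+1}O_{l-1}^T\|^2+\|\eta_l-O_lS_{l+1}u\|_\omega^2+\|K_l-O_lS_{l+1}\|^2\lesssim\rho_l.\tag{10}$$

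(c) *The pre-activations are nearly affine.* By (10), and by (9) at $l-1$ if $l>1$, we have $\mathbb E\|J_l-O_lT_l\|^2\lesssim\rho_l$.

The vector $\mu_l/\sqrt{G_l}$ has Jacobian $J_l$ with respect to $X$. Its Jacobian with respect to $e_i$, for $i<l$, has Frobenius norm at most

$$\sigma G_i^{-1/2}\|V_{i+1}\|\cdots\|V_l\|\lesssim t^{-1/2}.$$

Apply the Gaussian Poincaré inequality, which does not depend on the dimension, to each coordinate. For a constant vector $c$,

$$\mu_l/\sqrt{G_l}=c+O_lT_lX+\zeta,\qquad\mathbb E|\zeta|^2\lesssim\rho_l.\tag{11}$$

(d) *The neurons are active.* Fix $j$ with $o_{lj}\neq0$. We have $(O_lS_{l+1}u)_j=a_j\cdot g$, where $a_j=M^\dagger S_{l+1}o_{lj}\in\mathcal S$. Both $|a_j|$ and the standard deviation of $(O_lT_lX)_j$ are comparable to $|o_{lj}|$.

Apply Lemma 3 to $Y_{lj}/\sqrt{G_l}$, using (11), with $a=a_j/|a_j|$. Since $x^{1-\gamma}\le t^\gamma(x+1/t)$, we obtain, uniformly in $j$,

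$$|o_{lj}|^2\,\mathbb P(Y_{lj}\le0)\lesssim\mathbb E[\omega(O_lS_{l+1}u)_j^2r_{lj}]+\mathbb E\zeta_j^2+|o_{lj}|^2/t .$$

Sum over $j$, using $r_{lj}\le1$ and $\sum_j|o_{lj}|^2\le p$. By (10) and (11),

$$\beta_l\lesssim\alpha_l+\|\eta_l-O_lS_{l+1}u\|_\omega^2+\mathbb E|\zeta|^2+1/t\lesssim\rho_l .$$

Since $D_lJ_l-O_lT_l=D_l(J_l-O_lT_l)-(I-D_l)O_lT_l$, this completes (9) at $l$.

(e) *The next error.* Lemma 2(iii) gives $K_l=\mathbb E[\omega D_lV_{l+1}^T\eta_{l+1}u^T]$. Hence

$$\mathcal E_{l+1}=(O_l^TK_l-S_{l+1})+\mathbb E\big[\omega\,O_l^T(I-D_l)V_{l+1}^T\eta_{l+1}u^T\big].$$

The first term is $\tilde O(\sqrt{\rho_l})$ by (10). Since $\omega$ and $u$ are bounded, the second is at most $C\sqrt{\beta_l}\,\|V_{l+1}\|\,\|\eta_{l+1}\|_\omega\lesssim\sqrt{\rho_l}$. This proves (8) at $l+1$ and closes the induction.

*Step 4: the conclusions.* By (a) with $l=h-1$, we have $Z_{h-1}\lesssim t_h$. Hence $\rho_l\lesssim t_h/t_l$ for every $l<h$. Part (ii) is now contained in (9). So is part (iii), because

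$$\mathbb E\|(I-D_l)V_l\|^2\lesssim\rho_l+\beta_l\qquad\text{and}\qquad\|V_l\|^2\to\operatorname{tr}S_l>0.$$

For the lower bound in (i), substitute (7) for all $l\le h$ into the first inequality of (6):

$$
\begin{aligned}
\frac{\mathcal L(\theta)}\lambda+\Big(1-\frac1q\Big)t\operatorname{tr}M&\ge2\sum_{l\le h}t_l\operatorname{tr}S_l+Z_h-\tilde O(\sqrt{Z_h})\\
&\ge2\sum_{l\le h}t_l\operatorname{tr}S_l-\tilde O(1).
\end{aligned}
$$

As $\inf\mathcal L\ge\mathcal L(\theta)-2\lambda$, the remainder in (i) lies between $ct_h$ and $\tilde O(t_h)$.

For (iv), the argument of (c) applies to layer $h$ and gives

$$\mu_h/\sqrt{G_h}=c+V_hO_{h-1}T_{h-1}X+\zeta,\qquad\mathbb E|\zeta|^2\lesssim\rho_{h-1}\lesssim1/t_h .$$

The affine part has total variance at least $c'\|V_hO_{h-1}\|^2$. Also,

$$\|V_hO_{h-1}\|\,\|K_h\|\ge\|S_h+\mathcal E_h\|\ge c'',\qquad\|K_h\|\le\|\eta_h\|_\omega\lesssim1.$$

Thus $1\lesssim\|V_hO_{h-1}\|$, which proves (iv). ∎

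### A.6 Proof of Theorem 2

Note that $\lambda\sqrt t=\kappa(\sigma^2/t)^q$, and put $\bar R=R/(\lambda\sqrt t)$. Also,

$$Q_V(g)=\lim_{\epsilon\downarrow0}g^T(V^TV+\epsilon I)^{-1}g,$$

and the limit is increasing.

*Upper bound.* Let $V$ have finitely many rows, with $\Lambda(V)<\infty$. Its row space then contains $\mathcal S$. Use identity activations and $W_1=\sqrt t\,V$. If $h\ge3$, take $W_2=t^{1/10}I$, and $W_l=I$ for $2<l<h$.

Multiply $Y_{h-1}$ by $V^\dagger$ and divide by the accumulated scalar gain. The result is $\Pi'X+\Xi$, where $\Pi'$ projects onto the row space of $V$ and

$$\Gamma=(1+o(1))(\sigma^2/t)(V^TV)^\dagger.$$

Apply Lemma 4 with $G=t^{6/5}$. Then $\|W_h\|_1\lesssim G^{2/3}/\sqrt t=t^{3/10}$ and $\bar R\le\mathbb EQ_V(g)^q+o(1)$. Thus $\inf\mathcal L\le\lambda\sqrt t\,(\Lambda(V)+o(1))$.

If $V$ has infinitely many rows, replace a tail of $\ell_1$ norm at most $\epsilon$ by the rows of $\epsilon I_p$. This does not decrease $V^TV$, and it increases $\|V\|_1$ by at most $p\epsilon$. Hence

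$$\inf\mathcal L\le\lambda\sqrt t\,(\inf\Lambda+o(1)).\tag{12}$$

*Lower bound.* Take near-minimizers and put $V=W_1/\sqrt t$. We have $R\ge0$, by (3) if $s<1$ and because $R$ is a Kullback–Leibler divergence if $s=1$. So by (12), both $\bar R$ and $\|V\|_1$ are bounded. After ordering, row $j$ of $V$ has norm $O(1/j)$. Along a subsequence, therefore, $V\to V_*$ in Frobenius norm.

Let $A$ be as in Section 3.1, with $AV_*^TV_*A\preceq A$. Put

$$K_A=\mathbb E(g^TAg)^q,\qquad\eta=\sqrt t\,\delta_1,\qquad\alpha_1=\mathbb E\Big[\omega\sum_j\eta_j^2r_{1j}\Big].$$

Lemma 2(i)–(ii) gives $\|m\|_\omega\le\|\chi(U)\|_\omega\to0$ and

$$\bar R\ge q(\|\eta\|_\omega^2+\alpha_1)-(q-1)K_A-o(1).$$

Lemma 2(iii) gives $\mathbb E[\omega\,\eta\cdot VAg]=K_A+o(1)$. By the choice of $A$, $\|VAg\|_\omega^2\le K_A+o(1)$. Expanding $\|\eta-VAg\|_\omega^2$ now yields

$$\bar R\ge K_A+\|\eta-VAg\|_\omega^2+\alpha_1-o(1).\tag{13}$$

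Take $A=(V_*^TV_*+\epsilon I)^{-1}$ and let $\epsilon\downarrow0$. This gives $\liminf\bar R\ge\mathbb EQ_{V_*}(g)^q$. Fatou's lemma gives $\liminf\|V\|_1\ge\|V_*\|_1$. Comparison with (12) shows that $V_*$ minimizes $\Lambda$ and that

$$\bar R\to\mathbb EQ_{V_*}(g)^q,\qquad\|V\|_1\to\|V_*\|_1,\qquad t^{-1/2}\sum_{l\ge2}\|W_l\|_1\to0.$$

Entrywise convergence and convergence of the norms imply convergence in $\|\cdot\|_1$. This proves (i) and (ii).

*Variable selection.* If $\partial_if\equiv0$, setting column $i$ of $V_*$ to zero preserves every solution of $V_*^T\alpha=g$. By minimality, that column is already zero. If $\partial_if\not\equiv0$, a zero column would make $\Lambda(V_*)$ infinite. Since this holds for every subsequential limit, (iii) follows.

*Linearity.* The row space of $V_*$ contains $\mathcal S$, so we may take $A=(V_*^TV_*)^\dagger$ in (13). Then $K_A=\lim\bar R$, and therefore $\|\eta-V_*Ag\|_\omega\to0$ and $\alpha_1\to0$. For each nonzero row $v_j$ of $V_*$, it follows that

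$$\mathbb E[\omega(a_j\cdot g)^2r_{1j}]\to0,\qquad a_j=\Pi Av_j.$$

Here $a_j\ne0$. Otherwise the shortest solution $\alpha=V_*Ag$ would never use row $j$, and deleting that row would lower $\Lambda$. Lemma 3, with $\zeta=0$, gives $\mathbb P(Y_{1j}\le0)\to0$. Convergence of $V$ in $\|\cdot\|_1$ now gives (iv). ∎

### A.7 Proof of Corollary 1

Write $-\log\pi(y|x,\theta)=\frac12\log2\pi+\frac12d_\theta(x,y)^2$. By the Gibbs variational formula,

$$d_\theta(x,y)=\inf_Q\Big\{\mathbb E_Q(y-F)^2+2\,\mathrm{KL}(Q\,\|\,Q_0)\Big\}^{1/2},$$

where $Q_0$ is the law of the hidden noise. For each value of the noise, $F$ is Lipschitz in $x$ with constant $\prod_l\|W_l\|$. Hence $d_\theta$ is Lipschitz with constant $1+\prod_l\|W_l\|$.

Let $\mathbb P_n$ be the empirical law of $(X,Y)$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. Then

$$\big|\,\|d_\theta\|_{L^2(\mathbb P_n)}-\|d_\theta\|_{L^2(\mathbb P)}\big|\le\Big(1+\prod_l\|W_l\|\Big)\mathcal W_2(\mathbb P_n,\mathbb P).\tag{14}$$

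Horowitz and Karandikar (1994) proved that $\mathbb E\mathcal W_2^2\le Cn^{-2/(d+4)}$ for any law on $\mathbb R^d$ with a finite moment of order $d+5$. With $d=p+1$, our condition on $\lambda$ gives $\mathcal W_2=o_P(\lambda^{h+2})$.

Fix a deterministic $\theta^\circ$ with $\mathcal L(\theta^\circ)\le\inf\mathcal L+\lambda/2$. Comparison with the zero network shows that $\hat\theta_n$ and $\theta^\circ$ both have penalty $O_P(1/\lambda)$. It also shows that $\|d_{\hat\theta_n}\|_{L^2(\mathbb P_n)}=O_P(1)$ and $\|d_{\theta^\circ}\|_{L^2(\mathbb P)}=O(1)$.

The right side of (14) is therefore $o_P(\lambda)$ at both points, and so is the difference between the empirical and population negative log-likelihoods. It follows that

$$\mathcal L(\hat\theta_n)\le\inf\mathcal L+3\lambda/2+o_P(\lambda).$$

The statement on selection follows from Theorem 2(iii), which holds along every sequence of near-minimizers and hence uniformly over them. ∎
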